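# The Effective Dimension of a Misspecified Model in Large-Scale Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In a misspecified model, the trace of the covariance contrast matrix $H$ replaces the number of parameters as the price of estimation. We ask whether it is also the price of searching among $p$ covariates. A union bound suggests not, because the tail of a likelihood ratio is governed by the largest eigenvalue of $H$, and existing theory inflates the trace accordingly. We show that no inflation is needed. If the design has bounded sparse eigenvalues of order $K$, the largest spurious gain in deviance per unit of $\mathrm{tr}(H)$, over all models of size $o(K)$, is $(2+o(1))\log p$. The constant depends on neither the collinearity nor the misspecification. In generalized linear models, the penalty $2\zeta(\log p)\,\mathrm{tr}(\widehat H)$ is consistent for $\zeta>1$ and inconsistent for $\zeta<1$. For $\zeta>1$ it also satisfies an oracle inequality with leading constant one. For models of size proportional to $K$, the inflation can be necessary.

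*Running title*: Effective Dimension with Misspecification

# 1 Introduction

An information criterion has to pay for estimating a model and for finding it. Under correct specification, both costs are proportional to the model size. Estimation costs one unit of risk per parameter, and a search among $p$ covariates multiplies this by $2\log p$ [3, 6, 8, 9]. Under misspecification, the cost of estimating a model $M$ becomes $\mathrm{tr}(H_M)$, where $H_M$ is the covariance contrast matrix [14, 17, 18].

Demirkaya, Feng, Basu and Lv [7] combine the two effects by addition. Their criterion HGBIC$_p$ has penalty
$$2|M|\log(pn^{1/2})+\mathrm{tr}(\widehat H_M)-\log|\widehat H_M| .$$
Their consistency theorem concerns polynomially many candidates and assumes a gap in the population criterion. We ask whether the two effects should be multiplied, and whether the exact price of search is then $2(\log p)\,\mathrm{tr}(H_M)$.

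Penalties proportional to the trace were used by Gao and Song [11] for composite likelihoods with bounded model size. The closest result that we know is due to Gao and Carroll [10]. They prove consistency for pseudolikelihoods with the penalty $6\omega(1+\gamma)(\log p)\,\mathrm{tr}(H_M)$, $\gamma>0$. Here $\omega$ is the maximum, over overfitted models, of the ratio of the largest to the average weight in the weighted chi-square limit of the likelihood ratio. Penalties of larger order than $|M|\log p$ are studied in [13] for misspecified binary regression. For heterogeneous noise in histogram and sequence models, see [1, 4].

A simple example shows what is at stake. Fit a linear model with unit variance to pure Gaussian noise, using the indicators of $p=n^{1/2}$ disjoint groups of equal size as covariates. Let the true variance be $1$ in half of the groups and $h>2$ in the others. The best spurious covariate lowers the deviance by about $2h\log p$, while HGBIC$_p$ charges $4\log p+O_P(1)$ and therefore overfits. A flat charge of $2h\log p$ would overcharge the quiet covariates by the factor $h$. The trace charges each covariate its own price.

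Even in this example, a union bound over models cannot justify the trace. Consider the models with one noisy and $m-1$ quiet covariates. The expected number of them whose gain exceeds $2\zeta(\log p)\,\mathrm{tr}(H_M)$ is at least
$$p^{\,m-\zeta\{1+(m-1)/h\}-o(1)},$$
which diverges if $\zeta<h$ and $m$ is large. For orthogonal columns one can treat the covariates separately. For a general design, neither the deviance nor the trace is additive.

We make three contributions. First, we replace $6\omega$ by the sharp constant $2$ under a sparse eigenvalue condition. Second, we prove an oracle inequality and find the exact consistency threshold in the setting of [7], using the plug-in matrix $\widehat H_M$ and exhaustive search. Third, we show that a factor of order $\omega$ can be necessary when the model size is comparable to the order of the eigenvalue condition.

The main tool is a deterministic decomposition. Every model splits into small, nearly orthogonal clusters and a remainder that can be described with $o(\log p)$ bits per covariate of the model. Small connected clusters also underlie graphlet screening [12], where the Gram matrix is assumed to be approximately sparse. We make no such assumption, so many weak correlations may act together. To control them we combine Maurey's sampling argument [15] with the idea of fingerprints and containers [2, 16].

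Section 2 gives the setting, Section 3 the positive results, and Section 4 the counterexamples. Section 5 discusses limitations. The theorems are proved in Appendix A and the lemmas in Appendix B.

# 2 Large-scale model selection with a trace penalty

## 2.1 Model misspecification

Let $Z$ be a fixed $n\times p$ design and put $X=n^{-1/2}Z$. Coefficients refer to $X$, so they are $n^{1/2}$ times the usual ones. The responses $Y_1,\dots,Y_n$ are independent, with arbitrary means and unknown variances $\sigma_i^2$. The working model has quasi-log-likelihood
$$\ell(\beta)=Y^TX\beta-\mathbf 1^Tb(X\beta),$$
where $b$ acts componentwise. Write $W=Y-EY$ and
$$S=X^TW,\qquad A(\beta)=X^T\mathrm{diag}\{b''(X\beta)\}X,\qquad B=X^T\mathrm{diag}(\sigma_i^2)X .$$
On these vectors and matrices, a subscript $M\subset\{1,\dots,p\}$ denotes restriction to $M$.

Let $\widehat\beta_M$ and $\beta_M$ maximize $\ell$ and $E\ell$, respectively, among vectors supported on $M$. The covariance contrast matrix and its plug-in estimator are
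$$H_M=A(\beta_M)_M^{-1}B_M,\qquad \widehat H_M=A(\widehat\beta_M)_M^{-1}\widehat B_M .$$
The matrix $\widehat B_M$ is obtained from $B_M$ by replacing $\sigma_i^2$ with the square of the $i$th entry of $Y-b'(X\widehat\beta_M)$.

We measure loss by twice the excess Kullback–Leibler divergence over the saturated working model. With $\theta=X\beta$ and $b'(\theta_i^\circ)=EY_i$, this is
$$\mathcal L(\beta)=2\sum_{i=1}^n\{b(\theta_i)-b(\theta_i^\circ)-b'(\theta_i^\circ)(\theta_i-\theta_i^\circ)\}.$$
Up to a term free of $\beta$,
$$-2\ell(\beta)=\mathcal L(\beta)-2S^T\beta. \tag{1}$$

## 2.2 Trace-weighted BIC

**Definition 1.** *For fixed $\zeta>0$ and $\lambda=2\zeta\log p$, let*
$$\mathrm{TBIC}_\zeta(M)=-2\ell(\widehat\beta_M)+\lambda\,\mathrm{tr}(\widehat H_M).$$
*Let $\widehat M$ minimize it over all models with $|M|\le k$, including the empty model.*

This is the form of criterion used in [10, 11]. To relate it to [7], recall that the prior there is proportional to $p^{-|M|}e^{-D}$, where $D\approx\mathrm{tr}(H_M)/2$ is the expected Kullback–Leibler cost of estimation. The penalty with $\zeta=1$ corresponds to the prior weight $p^{-2D}$.

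# 3 Asymptotic properties of the trace penalty

## 3.1 Technical conditions

All quantities may vary with $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Fix $c_0>0$.

**Condition 1.** *The function $b''$ is Lipschitz with values in $[c_0,c_0^{-1}]$. For all $i$ and $x>0$, we have $\sigma_i^2\ge c_0$ and $P(|W_i|>x)\le c_0^{-1}e^{-c_0x}$.*

**Condition 2.** *For some $K\le p$ with $K/k\to\infty$, all principal submatrices of $X^TX$ of order at most $K$ have eigenvalues in $[c_0,c_0^{-1}]$.*

**Condition 3.** *$k^4\|Z\|_\infty^2(\log p)(\log n)^2=o(n)$.*

The bounds on $b''$, the tails and the eigenvalues are those of [7]. For logistic or Poisson regression, Condition 1 requires modifying $b$ outside a compact interval. Condition 3 follows from the rates in Theorem 2 of [7].

The essential addition is $K/k\to\infty$. For a design drawn from a sub-Gaussian law with covariance eigenvalues bounded away from zero and infinity, one can typically take $K$ of order $\min(p,n/\log p)$. The constant $c_0$ may be arbitrarily small, so neighboring covariates may be strongly correlated and $\omega$ may be large.

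## 3.2 The largest spurious gain

The first theorem concerns only two matrices and a score vector.

**Theorem 1.** *Let $K\le p$ and $K/k\to\infty$. Let $A$ and $B$ be symmetric $p\times p$ matrices whose principal submatrices of order at most $K$ have eigenvalues in a fixed interval $[\Lambda^{-1},\Lambda]$. Suppose that, for every fixed $C$,*
$$P\{v^TS>x(v^TBv)^{1/2}\}\le\exp\{-(1-o(1))x^2/2\} \tag{2}$$
*uniformly over $v$ with at most $Ck$ nonzero entries and $0\le x\le(Ck\log p)^{1/2}$. Then*
$$\max_{1\le|M|\le k}\frac{S_M^TA_M^{-1}S_M}{\mathrm{tr}(A_M^{-1}B_M)}\le(2+o_P(1))\log p. \tag{3}$$
*Equality holds if $S\sim N(0,B)$.*

The numerator is the quadratic approximation to the spurious gain in deviance. The lower bound is attained by single covariates. Thus, to first order, no group of covariates fits more noise per unit of trace than the best single covariate does.

## 3.3 Oracle inequality

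The next result requires no true model and no assumption on $EY$.

**Theorem 2.** *Assume Conditions 1–3 and $\zeta>1$. For every $\varepsilon>0$, with probability tending to one,*
$$\mathcal L(\widehat\beta_{\widehat M})+\lambda\,\mathrm{tr}(H_{\widehat M})\le(1+\varepsilon)\min_{|M|\le k}\{\mathcal L(\beta_M)+\lambda\,\mathrm{tr}(H_M)\}. \tag{4}$$

For the linear working model, $E\mathcal L(\widehat\beta_M)=\mathcal L(\beta_M)+\mathrm{tr}(H_M)$. Hence
$$\mathcal L(\widehat\beta_{\widehat M})\le(2\zeta+o_P(1))(\log p)\min_{|M|\le k}E\mathcal L(\widehat\beta_M).$$
As $\zeta\downarrow1$, the factor becomes $2\log p$, the minimax risk inflation for orthogonal designs with homoscedastic Gaussian noise [8, 9]. Here it is attained in probability with correlated covariates and unknown, unequal variances.

## 3.4 Model selection consistency

**Theorem 3.** *Assume Conditions 1–3. Let $|M_0|<k$, $\beta_0=\beta_{M_0}$ and $e=EY-b'(X\beta_0)$. Suppose that*
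$$\|e\|_\infty=O(1),\qquad \|X^Te\|_\infty^2=o(\log p),\qquad \min_{j\in M_0}\beta_{0j}^2/\log p\to\infty. \tag{5}$$

*(i) If $\zeta>1$, then $P(\widehat M=M_0)\to1$.*

*(ii) If $\zeta<1$, $\|e\|_\infty\to0$ and $k^3\|Z\|_\infty^6\log p=o(n)$, then $P(\widehat M=M_0)\to0$.*

The last two requirements in (5) identify $M_0$ as the oracle working model. Covariates outside it carry signal below the detection level, and those inside it carry signal above that level. Part (i) does not require the misfit $e$ to vanish.

# 4 Examples at the boundary

The condition $K/k\to\infty$ cannot be replaced by any fixed ratio.

**Theorem 4.** *Fix an integer $\kappa\ge2$. In each case below, there are linear working models with Gaussian responses and $EY=0$ that satisfy Conditions 1–3, except that $K=\kappa k$, and for which $P(\widehat M=\emptyset)\to0$.*

*(i) All principal submatrices of $A$ and $B$ of order at most $K$ have eigenvalues in $[1,15]$, and $\zeta$ is a constant $\zeta_\kappa>1$.*

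*(ii) The variances lie in $[h^{-1},1]$ for a given $h>8$, and $\zeta<h/8$ is arbitrary.*

In (ii), the eigenvalues of every $H_M$ lie in $[h^{-1},1]$, so $\omega\le h$. The factor $\omega$ of [10] therefore has the right order in these examples.

# 5 Discussions

Well inside the range of the sparse eigenvalue condition, $\mathrm{tr}(H_M)$ is the effective dimension for search as well as for estimation. At the edge of that range, the search can combine many weak correlations into one direction of low curvature, which the trace barely registers.

Our results are first order, and we have not optimized the dependence of the error in (3) on $K/k$ or $\Lambda$. We do not address the computation of $\widehat M$. Theorem 1 can be applied to scores from random designs and composite likelihoods, but we have carried out the likelihood expansions only for fixed-design generalized linear models.

# A Proofs of main results

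Constants $c,C>0$ do not depend on $n$ or on the small parameter $\delta$. Statements about random quantities hold with probability tending to one. Given $A$ and $B$, write $t(M)=\mathrm{tr}(A_M^{-1}B_M)$, which is of order $|M|$.

## A.1 Proof of Theorem 1

Fix a small $\delta$ and work on the event of Lemma 3 with $I=\emptyset$. For a model $M$ of size $m$, put $u=A_M^{-1}S_M$ and $Q=S_M^Tu$. Then $\|u\|^2$ and $\|S_M\|^2$ are at most $\Lambda Q$.

Apply Lemma 1 to $(M,u)$. Since $(Au)_R=S_R$, Lemmas 1 and 3 give
$$
\begin{aligned}
Q&=S_J^Tu_J+S_R^T\bar A^{-1}S_R+S_R^T\bar A^{-1}(\bar Au_R-S_R)\\
&\le C(\delta mQ\log p)^{1/2}+(2+\delta)(\log p)\sum_Ut(U)+C\delta Q .
\end{aligned}
$$
Removing the clusters one at a time and using Lemma 2 shows that $\sum_Ut(U)\le t(M)+C\delta m$. As $m\le Ct(M)$, we obtain
$$(1-C\delta^{1/2})Q\le(2+C\delta^{1/2})\,t(M)\log p$$
for all $M$ simultaneously. This proves (3).

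Now let $S\sim N(0,B)$. For $M=\{j\}$, the ratio in (3) is $S_j^2/B_{jj}$. Fix a small $\eta>0$. Since $K\to\infty$, each row of $B$ has at most $\Lambda^2/\eta^2$ entries larger than $\eta$ in absolute value. A greedy choice gives at least $c_\eta p$ coordinates with pairwise correlations at most $\Lambda\eta$. Slepian's inequality, applied against an equicorrelated vector, yields
$$\max_jS_j/B_{jj}^{1/2}\ge\{2(1-\Lambda\eta)-o_P(1)\}^{1/2}(\log p)^{1/2}. \tag{6}$$
Let $\eta\downarrow0$. ∎

## A.2 Proof of Theorem 2

Let $\Psi$ be the minimum in (4), attained at $M^*$. Put $\beta^*=\beta_{M^*}$, $\widehat\beta=\widehat\beta_{\widehat M}$ and $u=\widehat\beta-\beta^*$. By (1) and the definition of $\widehat M$,
$$\mathcal L(\widehat\beta)+\lambda\,\mathrm{tr}(\widehat H_{\widehat M})\le\mathcal L(\beta^*)+\lambda\,\mathrm{tr}(\widehat H_{M^*})+2S^Tu. \tag{7}$$
Condition 1 makes $\mathcal L(\beta)$ comparable to both $\|X\beta-\theta^\circ\|^2$ and $\|b'(X\beta)-EY\|^2$. In particular,
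$$\|u\|^2\le C\{\mathcal L(\widehat\beta)+\mathcal L(\beta^*)\}. \tag{8}$$
By passing to subsequences, it suffices to treat two cases.

**Case 1: $\Psi/(k\log p)\to\infty$.** Lemma 4 gives $\max_{|M|\le2k}\|S_M\|^2=o(\Psi)$. The inequality $\ell(\widehat\beta_{M^*})\ge\ell(\beta^*)$ and the analogue of (8) then give $\mathcal L(\widehat\beta_{M^*})=O(\Psi)$. By Lemma 4(ii) with $e'=0$, and with $\tau$ as defined there,
$$\lambda\,\mathrm{tr}(\widehat H_{M^*})\le Ck(\log p)(1+\tau\Psi)=o(\Psi).$$
Now (7) and (8) imply $\mathcal L(\widehat\beta)\le(1+o(1))\Psi$. Also $\lambda\,\mathrm{tr}(H_{\widehat M})=O(k\log p)=o(\Psi)$, so (4) holds.

**Case 2: $\Psi=O(k\log p)$.** Put $A=A(\beta^*)$ and $d=X^T\{EY-b'(X\beta^*)\}$. Then $\|d_M\|^2\le C\Psi$ for $|M|\le K$, and Lemma 5 applies with $e'=0$. The model $M^*$ is near in the sense of that lemma. Its penalty is therefore $O(k\log p)$, so $\widehat M$ is also near.

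Fix $a>0$, to be chosen below, and define the deterministic set
$$I=M^*\cup\{j:d_j^2>a^2\log p\}.$$
Since $K/k\to\infty$, the bound on $\|d_M\|$ implies $|I|\log p\le C_a\Psi$. Let $M=\widehat M\cup I$ and $m=|M|=O(k)$. If $m=0$, then (4) is immediate. Otherwise, put
$$V=\mathcal L(\widehat\beta)+\lambda t(\widehat M)+\Psi,$$
so that $m\log p+\|u\|^2\le C_aV$. Apply Lemma 1 to $(M,u)$, on the event of Lemma 3, and let $T=\sum_Ut(U)$.

We first show that $T$ is small. Every cluster $U$ lies in $\widehat M\setminus I$, so $\widehat\beta$ and $u$ agree on $U$. Setting these coefficients to zero raises $-2\ell$ by $(1+o(1))u_U^TA_Uu_U$, by the score equation and (16). This is $O(k\log p)$, so $\widehat M\setminus U$ is near. The optimality of $\widehat M$ and Lemmas 2 and 5 give
$$(1+o(1))u_U^TA_Uu_U\ge\lambda\{t(\widehat M)-t(\widehat M\setminus U)-o(1)\}\ge(1-C\delta)\lambda t(U).$$
Summing over clusters,
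$$\|\bar A^{1/2}u_R\|^2\ge2\zeta(1-C\delta)T\log p. \tag{9}$$

The score equation and (16) also give $\|(Au-S-d)_R\|=o(\|u\|)$. By Lemmas 1 and 3 and the definition of $I$,
$$
\begin{aligned}
\|\bar A^{1/2}u_R\|&\le\|\bar A^{-1/2}S_R\|+C\|d_R\|+C\delta\|u\|\\
&\le\{(2+\delta)^{1/2}+Ca\}(T\log p)^{1/2}+C\delta\|u\|,
\end{aligned} \tag{10}
$$
where $C$ does not depend on $a$. Fix $a$ so that $2^{1/2}+Ca<(2\zeta)^{1/2}$. For small $\delta$, (9) and (10) imply $T\log p\le C\delta^2\|u\|^2$.

Lemma 3 now gives $\|S_R\|^2\le C\delta^2V$ and $\|S_J\|^2\le C\delta V$. Hence $|S^Tu|\le C\delta^{1/2}V$. Insert this in (7), and use Lemma 5 and $V\ge c\log p$, to get
$$V-\Psi\le\Psi+C\delta^{1/2}V .$$
Finally, $\mathcal L(\beta_{\widehat M})\le\mathcal L(\widehat\beta)=O(k\log p)$. The analogue of (8), together with (16), gives $\mathrm{tr}(H_{\widehat M})=t(\widehat M)+o(1)$. Taking $\delta$ small proves (4). ∎

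## A.3 Proof of Theorem 3

Apply Lemma 5 with $\beta^*=\beta_0$ and $e'=e$, and use its notation. Let $F(M)=q(M)+\lambda t(M)$. Every candidate containing $M_0$ is near, and so is $\widehat M$. Among near models, differences of $\mathrm{TBIC}_\zeta$ equal differences of $F$ up to $o(\log p)$.

Define the linear map
$$\Pi s=s_{M_0^c}-A_{M_0^c,M_0}A_{M_0}^{-1}s_{M_0}.$$
Put $\widetilde S=\Pi S$, $\widetilde A=\Pi A\Pi^T$ and $\widetilde B=\Pi B^+\Pi^T$. If $v$ is supported on $N\subset M_0^c$ with $|N|\le K-k$, then $\Pi^Tv$ is supported on $M_0\cup N$ and $\|v\|\le\|\Pi^Tv\|\le C\|v\|$. Since $B^+\succeq B$, Theorem 1 applies to $(\widetilde A,\widetilde B,\widetilde S)$.

Let $M'=M_0\cup N$. Block inversion and $d_{M_0}=0$ give
$$F(M')-F(M_0)=-(\widetilde S_N+d_N)^T\widetilde A_N^{-1}(\widetilde S_N+d_N)+\lambda\,\mathrm{tr}(\widetilde A_N^{-1}\widetilde B_N). \tag{11}$$

**Part (i).** By Theorem 1 and (5), the right side of (11) is at least $c_1|N|\log p$ for all $|N|\le k$, with some $c_1>0$.

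For an arbitrary candidate $M$, take $N=M\setminus M_0$ and $r=|M_0\setminus M|$. After padding with zeros, $A_{M'}^{-1}-A_M^{-1}$ has rank $r$ and bounded norm. Thus $t(M')-t(M)\le Cr$.

The minimizer defining $q(M')$ is
$$u'=A_{M_0}^{-1}S_{M_0}+\Pi^T\widetilde A_N^{-1}(\widetilde S_N+d_N),$$
again with zero padding. By (2), the first term has entries of size $O\{(\log p)^{1/2}\}$, and the second has squared norm $O(|N|\log p)$. Strong convexity gives, for every sufficiently small fixed $a>0$,
$$q(M)-q(M')\ge a\|(\beta_0+u')_{M_0\setminus M}\|^2\ge\frac{ar}2\min_{j\in M_0}\beta_{0j}^2-aC(r+|N|)\log p .$$
Choose $a$ with $aC<c_1/2$. By (5), $F(M)-F(M_0)\ge c(r+|N|)\log p$ for every candidate. Hence $\widehat M=M_0$.

**Part (ii).** Since $\|e\|_\infty\to0$, we have $\widetilde B_{jj}=(1+o(1))\mathrm{var}(\widetilde S_j)$ uniformly in $j$. Write
$$T_j=\widetilde S_j/\mathrm{var}(\widetilde S_j)^{1/2}=\sum_ia_{ij}W_i,\qquad |a_{ij}|\le C\tau^{1/2}.$$
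By (11) with $N=\{j\}$, it suffices to prove $\max_jT_j\ge(2^{1/2}-o_P(1))(\log p)^{1/2}$. For Gaussian $W$ this follows from (6).

For general $W$ we use Lindeberg replacement on a soft maximum, as in [5]. Fix $\eta>0$, put $y=(\log p)^{1/2}/\eta$, and let $f=y^{-1}\log\sum_je^{yT_j}$. Then
$$0\le f-\max_jT_j\le\eta(\log p)^{1/2},$$
and the derivatives of $f$ of order $s=1,2,3$ in $W_i$ are bounded by $Cy^{s-1}\tau^{s/2}$. Let $\phi$ have three bounded derivatives. Replacing the $W_i$ one at a time by Gaussians with the same mean and variance changes $E\phi\{f/(\log p)^{1/2}\}$ by
$$O\{n\tau^{3/2}(\log p)^{1/2}\}=O\{(k^3\|Z\|_\infty^6\log p/n)^{1/2}\}=o(1).$$
Take $\phi$ to be a smooth step and let $\eta\downarrow0$. ∎

## A.4 Proof of Theorem 4

Fix $\nu,\sigma\in(0,1]$ and $a,\alpha>0$ with $a^2\alpha<1$. Let $k=\lceil\log p\rceil$ and $r=\lceil\alpha k\log p\rceil$. Draw $g_1,\dots,g_p$ independently from $N(0,I_r/r)$, and let $G$ be their Gram matrix.

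Form the $j$th column of $X$ by stacking $g_j$ on $\nu^{1/2}$ times the $j$th coordinate vector of $\mathbb R^p$. The noise is $(\sigma\xi',\xi)$, where $\xi'\in\mathbb R^r$ and $\xi\in\mathbb R^p$ are independent standard Gaussian vectors. Then
$$A=G+\nu I,\qquad B=\sigma^2G+\nu I .$$
The Gaussian bound for the largest singular value and a union bound give
$$\max_{|M|\le\kappa k}\|G_M\|\le\{2+(3\kappa/\alpha)^{1/2}\}^2. \tag{12}$$

Split the covariates into $k$ nearly equal blocks and choose one from each in turn. Let $v_i$ be the sum of the first $i$ chosen vectors $g_j$. Put $w_i=v_i/\|v_i\|$, using a fixed unit vector if $v_i=0$. In the next block, choose the first $j$ such that
$$\xi_j\ge\{2(1-a^2\alpha)\log p\}^{1/2},\qquad g_j^Tw_i\le-ak^{-1/2}.$$
Given the past, the indices qualify independently, each with probability $p^{-1+a^2\alpha/2+o(1)}$. All $k$ steps therefore succeed with probability tending to one. Call the resulting model $M$.

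Since $\max_j\|g_j\|^2\le1+o(1)$,
$$\|v_{i+1}\|^2\le\|v_i\|^2-2ak^{-1/2}\|v_i\|+1+o(1).$$
The increment is negative when $\|v_i\|^2\ge k/a^2$. Hence $\|v_k\|^2\le(\gamma+o(1))k$ with $\gamma=a^{-2}$. If $a\le1/2$, we may also take $\gamma=1-a/2$. Indeed, if $\|v_i\|^2<k/4$ for some $i\ge k/2$, then $\|v_k\|^2\le3k/4+o(k)$. Otherwise, all increments in the second half are at most $1-a+o(1)$.

The component of each chosen $g_j$ along the current $w_i$ is $O(k^{-1/2})$, uniformly over the steps, and its orthogonal component is unaffected by the choice. Replacing the former by an independent $N(0,1/r)$ variable produces independent $N(0,I_r/r)$ vectors, at a total Frobenius distance $O_P(1)$. As $r/k\to\infty$, it follows that $\|G_M-I\|_F^2=o_P(k)$. Thus
$$t(M)=k(\nu+\sigma^2)/(\nu+1)+o_P(k).$$

We have $S_M^TA_M^{-1}S_M\ge(\mathbf 1^TS_M)^2/(\nu k+\|v_k\|^2)$. The choice of $M$ does not involve $\xi'$, whose contribution to $\mathbf 1^TS_M$ is $O_P(k^{1/2})$. Therefore
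$$\frac{S_M^TA_M^{-1}S_M}{2t(M)\log p}\ge\frac{(1-a^2\alpha)\nu(1+\nu)}{(\nu+\gamma)(\nu+\sigma^2)}-o_P(1). \tag{13}$$

For (i), take $\nu=1$, $\alpha=\kappa$, $a=1/(16\kappa)$, $\sigma^2=a/16$ and $\gamma=1-a/2$. By (12), the eigenvalues lie in $[1,15]$. The constant in (13) is
$$\frac{1-a/16}{(1-a/4)(1+a/16)}>1 .$$
For (ii), take $\nu=\sigma^2=\gamma=1/h$, $a^2=h$ and $\alpha=1/(2h)$. The constant is then at least $h/8$.

By Fubini's theorem, there are deterministic designs for which (12) and (13) hold. Repeat every row $N$ times, dividing it by $N^{1/2}$ and using independent noise. This preserves $A$, $B$ and the law of $S$, and Condition 3 holds if $N$ grows fast enough. With $\beta^*=0$, all models are near. Lemma 5 gives $\mathrm{TBIC}_\zeta(M)<\mathrm{TBIC}_\zeta(\emptyset)$ whenever $\zeta$ is below the constant in (13). ∎

# B Technical lemmas

## B.1 Lemma 1 and its proof

**Lemma 1** (Decomposition of a model). *For $\Lambda\ge1$ and $0<\delta<1$, there is $L=L(\delta,\Lambda)$ with the following property. Let $L\le K\le p$, and let $A$ be a symmetric $p\times p$ matrix whose principal submatrices of order at most $K$ have norm at most $\Lambda$. There exist*

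- *a family $\mathcal U$ of at most $Lp$ sets, called clusters, each of size at most $1/\delta$;*
- *for each $1\le m\le K/L$ and each set $I$, a family $\mathcal J(m,I)$ of at most $e^{Lm}p^{4\delta m}$ sets, each of size at most $m$,*

*such that the following holds. For every $M\supset I$ of size $m$ and every $u$ supported on $M$, the set $M$ can be partitioned into clusters $U$ and one set $J\in\mathcal J(m,I)$ containing $I$, with*
$$\|A_{U,M\setminus U}\|_F\le\delta\ \text{ for each }U,\qquad \|(Au)_R-\bar Au_R\|\le4\Lambda\delta\|u\|. \tag{14}$$
*Here $R=M\setminus J$, and $\bar A$ is block diagonal with blocks $A_U$.*

*Proof.* Put $\rho=\delta^4/4$ and $\eta=\delta^3/4$. Join distinct indices $j,l$ by an edge if $|A_{jl}|>\eta$. Rows of the principal submatrices have norm at most $\Lambda$, so for large $L$ all degrees are at most $\Delta=\Lambda^2/\eta^2$.

Let $A^\circ$ be obtained from $A$ by setting the diagonal and the entries on edges to zero. Its principal submatrices of order at most $K$ have norm at most $\Lambda'=\Lambda(\Delta+2)$.

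Let $\mathcal U$ consist of the connected sets of size at most $1/\delta$. Such a set can be explored from one vertex by asking at most $\Delta/\delta$ membership questions. Thus $|\mathcal U|\le2^{\Delta/\delta}p$.

**Step 1: the partition.** Unless $u=0$, scale it so that $\|u\|^2=m$. Round its entries toward zero to multiples of $\delta$, obtaining $\bar u$. Call $j\in M$ *heavy* if
$$\sum_{l\in M}(A^\circ_{jl})^2>\rho\qquad\text{or}\qquad|(A^\circ\bar u)_j|>\delta. \tag{15}$$
Consider the components of the graph induced on $M$. Let $J$ be the union of those that meet $I$, contain a heavy vertex, or have more than $1/\delta$ vertices. The remaining components are the clusters.

A cluster has no edge to the rest of $M$ and no heavy vertex. Hence $\|A_{U,M\setminus U}\|_F^2\le\rho/\delta\le\delta^2$.

Write $(Au)_R-\bar Au_R=Eu$, where $\|E\|\le2\Lambda$. The matrix $E$ differs from $A^\circ_{R,M}$ only in the cluster blocks, and this difference has norm at most $\eta/\delta\le\delta$. Therefore
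$$\|Eu\|\le2\Lambda\|u-\bar u\|+\|(A^\circ\bar u)_R\|+\delta\|\bar u\|\le4\Lambda\delta m^{1/2}.$$
This proves (14), whose second part is trivial if $u=0$. It remains to count the sets $J$ that can arise.

**Step 2: a small sample locates most heavy vertices.** Form $F\subset M$ by including each $l$ independently with probability $q_l=\min\{1,\delta(1+\bar u_l^2)\}$. Then $E|F|\le2\delta m$. Put $w_l=\bar u_l1\{l\in F\}/q_l$, and define
$$\Gamma=\Big\{j\le p:\ \sum_{l\in F}(A^\circ_{jl})^2\ge\delta\rho/2\ \text{ or }\ |(A^\circ w)_j|\ge\delta/2\Big\}.$$
This set depends only on $F$ and $\bar u_F$, and not on the rest of $M$.

Suppose that $j$ satisfies the first inequality in (15). Then $\sum_{l\in F}(A^\circ_{jl})^2$ has mean $\mu\ge\delta\rho$ and variance at most $\eta^2\mu$. Chebyshev's inequality gives
$$P(j\notin\Gamma)\le4\eta^2/(\delta\rho)=\delta .$$
If $j$ satisfies only the second inequality, then $(A^\circ w)_j$ has mean $(A^\circ\bar u)_j$ and variance
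$$\sum_{l\in M}(A^\circ_{jl})^2\bar u_l^2(q_l^{-1}-1)\le\rho/\delta .$$
In this case $P(j\notin\Gamma)\le4\rho/\delta^3=\delta$.

Let $F'$ be the set of heavy vertices outside $\Gamma$. We have shown that $E(|F|+|F'|)\le3\delta m$. Fix a realization with $|F|+|F'|\le3\delta m$.

**Step 3: the set $\Gamma$ is small.** If $\Gamma'\subset\Gamma$ and $|\Gamma'|\le K-m$, then
$$|\Gamma'|\le\frac2{\delta\rho}\|A^\circ_{\Gamma',F}\|_F^2+\frac4{\delta^2}\|(A^\circ w)_{\Gamma'}\|^2\le\Big(\frac{2\Lambda^2}{\delta\rho}+\frac{4\Lambda'^2}{\delta^4}\Big)m=:L_1m,$$
because $\|w\|^2\le m/\delta^2$. Take $L\ge L_1+2$. A subset of size $\lfloor L_1m\rfloor+1$ would contradict this bound, so $|\Gamma|\le L_1m$.

**Step 4: counting.** There are at most $2\cdot4^mp^{3\delta m}$ pairs $(F,F')$. Given $F$, the vector $\bar u_F/\delta$ is an integer vector of squared norm at most $m/\delta^2$. Since $\sum_{z\in\mathbb Z}e^{-z^2}<2$, there are at most $2^me^{m/\delta^2}$ such vectors.

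These data determine $\Gamma$. The heavy set is the union of $F'$ and one of at most $2^{L_1m}$ subsets of $\Gamma$. There are at most $\delta m$ large components, and a set containing one representative of each can be chosen in at most $2p^{\delta m}$ ways.

Starting from $I$, the heavy vertices and these representatives, we recover $J$ by asking whether each neighbor of each discovered vertex belongs to $M$. This takes at most $\Delta m$ questions. The product of all these counts is at most $e^{Lm}p^{4\delta m}$ for large $L$. ∎

## B.2 Lemma 2 and its proof

**Lemma 2.** *Suppose that $A_M$ and $B_M$ have eigenvalues in $[\Lambda^{-1},\Lambda]$, that $U\subset M$, and that $\|A_{U,M\setminus U}\|_F\le\delta$. Then*
$$|t(M)-t(M\setminus U)-t(U)|\le2\Lambda^3\delta|U|^{1/2}.$$

*Proof.* Let $A'$ be block diagonal with blocks $A_U$ and $A_{M\setminus U}$. The difference to be bounded is $\mathrm{tr}\{A_M^{-1}(A'-A_M)A'^{-1}B_M\}$. The matrix $A'-A_M$ has rank at most $2|U|$ and Frobenius norm at most $2^{1/2}\delta$, so its nuclear norm is at most $2\delta|U|^{1/2}$. Each of the other three factors has norm at most $\Lambda$. ∎

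## B.3 Lemma 3 and its proof

**Lemma 3.** *Under the assumptions of Theorem 1, fix $\delta$ and $C_0$, and let $I$ be deterministic. With probability tending to one,*
$$S_U^TA_U^{-1}S_U\le(2+\delta)t(U)\log p,\qquad \|S_J\|^2\le48\Lambda\delta m\log p$$
*for all $U\in\mathcal U$, $1\le m\le C_0k$ and $J\in\mathcal J(m,I)$.*

*Proof.* There are $O(p)$ clusters, all of bounded size. Applying (2) on a sufficiently fine net of bounded size for each gives $\max_US_U^TB_U^{-1}S_U\le(2+\delta)\log p$. The first claim follows because $A_U^{-1}\preceq t(U)B_U^{-1}$.

For the second, $\|S_J\|$ is at most twice the maximum of $v^TS$ over a $1/2$-net of the unit sphere of $\mathbb R^J$, and this net can be taken to have at most $5^m$ points. Use (2) with $x^2=12\delta m\log p$. The failure probability is at most
$$\sum_{m\ge1}(5e^L)^mp^{4\delta m-(6-o(1))\delta m}\to0. \qquad∎$$

## B.4 Lemma 4 and its proof

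Lemmas 4 and 5 assume Conditions 1–3, but need only $K\ge2k$. Put $\tau=k\|Z\|_\infty^2/n$. If $u$ has $O(k)$ nonzero entries, then $\|Xu\|_\infty^2=O(\tau\|u\|^2)$. Condition 3 gives $k\tau\log p=o(k^{-2})$. Thus, if also $\|u\|^2=O(k\log p)$,
$$\|Xu\|_\infty=o(1/k),\qquad \max_{|M|\le2k}\|A(\beta+u)_M-A(\beta)_M\|=o(1/k), \tag{16}$$
uniformly in $\beta$.

**Lemma 4.** *(i) The vector $S$ satisfies (2), and $\|S\|_\infty^2\le C\log p$ with probability tending to one.*

*(ii) Let $e'$ be deterministic with $\|e'\|_\infty=O(1)$, and put $B^+=X^T\mathrm{diag}(\sigma_i^2+e_i'^2)X$. Define $f_M$ by $Y-b'(X\widehat\beta_M)=W+e'+f_M$. With probability tending to one, uniformly over $|M|\le k$ and unit vectors $v\in\mathbb R^M$,*
$$|(v^T\widehat B_Mv)^{1/2}-(v^TB_M^+v)^{1/2}|\le\tau^{1/2}\|f_M\|+o(1/k).$$

*Proof.* Condition 1 gives $\log Ee^{sW_i}\le s^2\sigma_i^2/2+C|s|^3$ for small $|s|$. By (16),
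$$\log Ee^{u^TS}\le(1+o(1))u^TBu/2$$
for the vectors $u$ considered there. Chernoff's bound gives (2) for supports covered by the eigenvalue condition. A union bound over coordinates completes (i).

For (ii), let $B^\sharp=X^T\mathrm{diag}\{(W_i+e_i')^2\}X$, whose mean is $B^+$. With probability tending to one, $\|W\|_\infty\le C\log n$. For large $C$, truncation at this level changes the mean of each entry of $B^\sharp$ by $O(1/n)$.

The truncated summands of an entry are bounded by $C\|Z\|_\infty^2(\log n)^2/n$, and their total variance is at most $C\|Z\|_\infty^2/n$. Bernstein's inequality, applied to all $p^2$ entries, gives
$$\|B^\sharp-B^+\|_\infty\le C\|Z\|_\infty\Big(\frac{\log p}n\Big)^{1/2}+\frac{C\|Z\|_\infty^2(\log p)(\log n)^2}n=o(k^{-2}).$$
Hence $\|B_M^\sharp-B_M^+\|=o(1/k)$ uniformly. Finally, the triangle inequality gives
$$|(v^T\widehat B_Mv)^{1/2}-(v^TB_M^\sharp v)^{1/2}|\le\|Xv\|_\infty\|f_M\|\le\tau^{1/2}\|f_M\|. \qquad∎$$

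## B.5 Lemma 5 and its proof

**Lemma 5.** *Let $\beta^*$ be deterministic with at most $k$ nonzero entries. Put $e=EY-b'(X\beta^*)$, $d=X^Te$ and $A=A(\beta^*)$. Suppose that, for some $e'$ as in Lemma 4,*
$$\max_{|M|\le2k}\|d_M\|^2+\|e-e'\|^2=O(k\log p).$$
*Define $t(M)=\mathrm{tr}(A_M^{-1}B_M^+)$ and*
$$q(M)=\min\{u^TAu-2(S+d)^Tu:\ \mathrm{supp}(\beta^*+u)\subset M\}.$$
*For any fixed $C_0$, call $M$ near if $|M|\le k$ and $-2\ell(\widehat\beta_M)\le-2\ell(\beta^*)+C_0k\log p$. With probability tending to one, uniformly over near models,*
$$\|\widehat\beta_M-\beta^*\|^2=O(k\log p),\qquad \mathrm{tr}(\widehat H_M)=t(M)+o(1),$$
$$-2\ell(\widehat\beta_M)+2\ell(\beta^*)=q(M)+o(\log p).$$

*Proof.* Taylor's formula gives
$$-2\ell(\beta^*+u)+2\ell(\beta^*)=u^TA^\dagger u-2(S+d)^Tu,$$
where $A^\dagger$ is an average of $A(\cdot)$ along the segment. If $u$ has at most $2k$ nonzero entries, the right side is at least $c\|u\|^2-C(k\log p)^{1/2}\|u\|$. This proves the first claim.

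The same lower bound holds with $A$ in place of $A^\dagger$. Evaluating the quadratic at $\widehat\beta_M-\beta^*$ shows that $q(M)\le Ck\log p$, so its minimizer also has squared norm $O(k\log p)$. At both points, (16) gives $u^T(A^\dagger-A)u=o(\log p)$. This proves the third claim.

For a near model, $f_M=e-e'+b'(X\beta^*)-b'(X\widehat\beta_M)$ has squared norm $O(k\log p)$. Lemma 4 and (16) show that $\widehat B_M-B_M^+$ and $A(\widehat\beta_M)_M-A_M$ both have norm $o(1/k)$. Since $|M|\le k$ and the eigenvalues are bounded away from zero and infinity, the second claim follows. ∎
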